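# Minimax-Optimal Action Embeddings for Off-Policy Evaluation with Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of action embedding for Off-Policy Evaluation (OPE). The Marginalized Doubly Robust (MDR) estimator reduces variance by weighting embeddings in place of actions, and it is biased when the regression error varies among actions that share an embedding. We determine when some embedding makes MDR as accurate as the best of all estimators. Suppose the regression error lies in a known symmetric convex class. If the class is closed under monotone contractions, we construct a randomized clustering with which MDR is minimax optimal up to an absolute constant. This holds for every pair of policies, number of actions and sample size, without common support or no direct effect. Conversely, approximate closure is necessary: the worst-case loss of the best embedding lies between constant multiples of $\sqrt\kappa$ and $\kappa$, where $\kappa$ measures the failure of closure. For errors that are smooth on a graph, one embedding, drawn from a random spanning forest, is optimal in absolute error for all evaluation policies at once.

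## 1 Introduction

Recommender systems and other decision systems are often assessed from logs, because online tests are slow and risky. When actions are numerous, importance weighting has too much variance for this purpose. Saito and Joachims (2022) therefore moved the weight from the action to an embedding of the action. Their Marginalized Inverse Propensity Scoring (MIPS) is unbiased if the embedding carries the whole effect of the action. Shimizu and Forastiere (2023) added a regression model to obtain MDR, computed its bias, and asked for an algorithm that constructs a better embedding.

Several constructions are now available, but to our knowledge none is known to compete with the best possible estimator once actions have a direct effect. It is not evident that any embedding can, because marginal weights are a very restricted kind of weight. We answer three questions.

1. **Which embedding should be used?** For every convex assumption that bounds differences of the regression error between actions, we construct an embedding with which MDR is minimax optimal up to an absolute constant (Theorem 4.2). Bounded direct effects, Lipschitz conditions in any metric, and total variation bounds are all covered.
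2. **When are embeddings the right tool?** They are optimal for all policies if and only if the class of errors is closed under monotone contractions up to bounded distortion (Theorem 4.3). For additive rewards, every embedding can need exponentially many more samples than necessary.
3. **Can one embedding serve all evaluation policies?** It can under graph smoothness (Theorem 4.4). Under a bounded direct effect, it can cost a factor of order $n^{1/4}$ (Proposition 4.5).

## 2 Background

The logged data consist of $n$ independent triples with $x_i\sim p(x)$, $a_i\sim\pi_b(\cdot|x_i)$ and $r_i\in[0,1]$ of conditional mean $q(x_i,a_i)$. The action set $\mathcal A$ has $N$ elements. The behavior policy $\pi_b$ and the evaluation policy $\pi_e$ are known. The target is
$$V=\mathbb E_x\sum_a\pi_e(a|x)q(x,a).$$

We abbreviate $\mu=\pi_b(\cdot|x)$ and $\pi=\pi_e(\cdot|x)$, and suppress $x$ when no confusion arises. For a vector $\nu$ on $\mathcal A$, we write $\nu(f)=\sum_a\nu(a)f(a)$ and $\nu(S)=\sum_{a\in S}\nu(a)$.

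A regression model $\hat q(x,a)$ is fixed, for example by training on separate data. Its error is $\Delta=q-\hat q$. We take $\hat q\in[1/4,3/4]$ so that lower bounds have room to perturb the rewards. Our upper bounds only use $\hat q\in[0,1]$.

An *error class* is a nonempty closed convex set $\mathcal Q\subset\mathbb R^{\mathcal A}$ with $\mathcal Q=-\mathcal Q$ that is invariant under adding constants. We also require $\max f-\min f\le2$ on $\mathcal Q$, which costs nothing because $|\Delta|\le1$. Put $\mathcal Q_1=\mathcal Q\cap[-1,1]^{\mathcal A}$.

**Assumption 2.1 (Error Class).** $\Delta(x,\cdot)\in\mathcal Q$ for every $x$.

The dependence of $\Delta$ on $x$ is only required to be measurable. We define
$$\operatorname{Risk}(\hat V)=\sup\big(\mathbb E(\hat V-V)^2\big)^{1/2},\qquad R^*=\inf_{\hat V}\operatorname{Risk}(\hat V).$$
The supremum is over reward distributions satisfying Assumption 2.1. The infimum is over all estimators, which may be randomized and may know $p$. Our estimators do not know $p$.

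## 3 Existing Estimators

### 3.1 Inverse Propensity Scoring and Doubly Robust

The estimators of this section have the form
$$\hat V=\frac1n\sum_{i=1}^n\Big\{\sum_a\pi_e(a|x_i)\hat q(x_i,a)+W_i\big(r_i-\hat q(x_i,a_i)\big)\Big\}.\tag{1}$$
The vanilla weight $w(x,a)=\pi_e(a|x)/\pi_b(a|x)$ gives the Doubly Robust (DR) estimator (Dudík et al., 2014), and setting $\hat q=0$ as well gives inverse propensity scoring. Without structure on the rewards, their large variance is essentially unavoidable (Wang et al., 2017).

### 3.2 Marginalized Estimators

An *embedding* is a kernel $p(e|x,a)$ into a countable set. MDR draws $e_i\sim p(\cdot|x_i,a_i)$ and uses (1) with $W_i=w(x_i,e_i)$, where
$$w(x,e)=\frac{\sum_a\pi_e(a|x)p(e|x,a)}{\sum_a\pi_b(a|x)p(e|x,a)}.$$
The case $\hat q=0$ is MIPS, and the case of a fixed clustering is OffCEM (Saito et al., 2023).

Here the analyst chooses the kernel. It may depend on the policies, $\mathcal Q$, $n$ and the logged contexts, but not on the logged actions or rewards. If the environment also emits a finite-valued feature with known law after the action, one can regard the pair as the action.

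Under common support, $w(x,e)=\mathbb E[w(x,a)\mid x,e]$. The bias formula of Shimizu and Forastiere (2023), which extends that of Saito and Joachims (2022), then reads
$$V-\mathbb E\hat V=\mathbb E\sum_{a<b}\pi_b(a|x,e)\pi_b(b|x,e)\big(w(a)-w(b)\big)\big(\Delta(a)-\Delta(b)\big)=\mathbb E\operatorname{Cov}(w,\Delta\mid x,e).\tag{2}$$
The pairwise form of (2) drives our converse.

Embeddings have been obtained by grouping actions (Peng et al., 2023), from reward predictors (Cief et al., 2024), and from code hierarchies (Betlei, 2026). The last work bounds the bias of a given hierarchy under a Lipschitz condition. These works do not compare the embedding with the minimax risk.

### 3.3 Balancing Weights

One can instead take $W_i=u(x_i,a_i)$ and minimize a worst-case bias and variance criterion over all real weights $u$ (Kallus, 2020; Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021; Bruns-Smith and Feller, 2022). The near-optimality of linear estimators over convex classes, and its expression through a modulus of continuity, go back to Donoho (1994) and earlier work. Kallus (2020) identifies several matching methods as balancing weights for particular classes.

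We use this theory as the benchmark. Our question is when marginalization can reach it.

## 4 Proposed Embeddings

Both of our embeddings are random partitions of the actions. Call a partition $P$ *admissible* if $\mu(S)>0$ for every block $S$. For $a\in S\in P$, define
$$W_P(a)=\frac{\pi(S)}{\mu(S)},\qquad D_P=\pi-\mu W_P,\qquad s(P)=\mu(W_P^2)=\sum_{S\in P}\frac{\pi(S)^2}{\mu(S)}.$$
Thus $D_P(f)$ is minus the bias at error $f$, and $s(P)$ controls the variance. Admissibility gives common embedding support even when some actions are never logged.

### 4.1 Sorted Embedding

Fix a context $x$ and a penalty $\theta>0$. Set $T=4Nn$, $\eta=1/(4\sqrt n)$ and $f_1=0$. For $t=1,\dots,T$:

1. Sort the actions by $f_t$. Among admissible partitions into intervals of this order, let $P_t$ minimize $D_P(f_t)+\theta s(P)$.
2. Let $f_{t+1}$ be the Euclidean projection of $f_t+\eta D_{P_t}$ onto $\mathcal Q_1$.

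Ties are broken by a fixed rule. To embed an action, draw $t$ uniformly and output $e=(t,S)$, where $S$ is the block of $P_t$ containing the action. The marginal weight is $\pi(S)/\mu(S)$.

To choose the penalty, put
$$B_\theta(x)=\max_{f\in\mathcal Q_1}\frac1T\sum_tD_{P_t}(f),\qquad U_\theta(x)=\frac1T\sum_ts(P_t),$$
and let $\theta=\infty$ stand for the partition with one block. The *sorted embedding* uses the $\theta\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}\cup\{\infty\}$ that minimizes
$$\operatorname{crit}(\theta)=\Big(\frac1n\sum_iB_\theta(x_i)\Big)^2+\frac1{n^2}\sum_iU_\theta(x_i).$$

The objective in step 1 is a sum over blocks, so dynamic programming minimizes it in $O(N^2)$ operations. The whole construction uses polynomially many arithmetic operations, projections onto $\mathcal Q_1$ and linear maximizations over $\mathcal Q_1$.

### 4.2 Forest Embedding

Let $c_{ab}\ge0$ be the edge weights of a connected graph on $\mathcal A$. Its Laplacian $L$ satisfies $f^\top Lf=\sum_{a<b}c_{ab}(f(a)-f(b))^2$. Let $Z(S)$ be the sum, over spanning trees of $S$, of the product of the edge weights, with $Z(S)=1$ for singletons.

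For each observation, the *forest embedding* draws a fresh partition with
$$\Pr(P)\propto\prod_{S\in P}n\mu(S)Z(S)$$
and outputs the block containing the action. To sample $P$, join each action $a$ to an extra vertex with weight $n\mu(a)$, draw a weighted random spanning tree (Wilson, 1996), and delete the extra vertex. This embedding does not depend on $\pi_e$.

Pilavcı et al. (2021) showed that averaging over such blocks is an unbiased Monte Carlo method for graph Tikhonov smoothing. We use their identity in the analysis of both embeddings.

### 4.3 Theoretical Analysis

By a *contraction* we mean a nondecreasing 1-Lipschitz map $\psi:\mathbb R\to\mathbb R$.

**Definition 4.1 (Distortion).** The distortion $\kappa(\mathcal Q)$ is the smallest $\kappa\ge1$ such that, for every $f\in\mathcal Q$ and every contraction $\psi\ge0$, some $h\in\mathcal Q$ satisfies
$$\kappa^{-1}\,\psi\circ f\le h\le\psi\circ f.$$
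It is $\infty$ if no such $\kappa$ exists. We call $\mathcal Q$ *stable* if $\kappa(\mathcal Q)=1$, that is, if it is closed under contractions.

Define the modulus
$$\rho=\sup_h\frac{\mathbb E_x\pi(h)}{\sqrt{1+n\,\mathbb E_x\mu(h^2)}},\tag{3}$$
where $h$ is measurable and $h(x,\cdot)\in\mathcal Q\cap[0,3]^{\mathcal A}$ for all $x$.

**Theorem 4.2 (Optimality of the Sorted Embedding).** For every error class and all $p,\pi_b,\pi_e,n$, MDR with the sorted embedding satisfies
$$\frac{\rho}{28}\le R^*\le\operatorname{Risk}(\hat V_{\rm MDR})\le4\kappa(\mathcal Q)\rho.$$
In particular, its risk is at most $112R^*$ whenever $\mathcal Q$ is stable. See Appendices A and B for the proof.

If the assumption concerns $q$ itself, the same conclusion holds for MIPS, since $\hat q=0$ and $\hat q=1/2$ define the same model. The next result shows that no other embedding can remove the dependence on $\kappa$.

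**Theorem 4.3 (Characterization).** If $1\le k<\kappa(\mathcal Q)$, there are a sample size and context-free policies, with $\pi_b$ of full support, such that for every $p$ and every embedding,
$$\operatorname{Risk}(\hat V_{\rm MDR})\ge\frac{\sqrt k}{32}R^*.$$
Consequently, every error class satisfies
$$\frac{\sqrt{\kappa(\mathcal Q)}}{32}\le\sup_{p,\pi_b,\pi_e,n}\ \inf_{\text{embeddings}}\frac{\operatorname{Risk}(\hat V_{\rm MDR})}{R^*}\le112\,\kappa(\mathcal Q).$$
See Appendix C for the proof.

Thus, over any family of error classes, MDR can be made minimax optimal up to a uniform constant if and only if the distortions are bounded.

The sorted embedding changes with $\pi_e$. When many policies are compared, a common embedding is preferable, because MDR is then linear in the policy.

**Theorem 4.4 (One Embedding for All Policies).** Replace Assumption 2.1 by $\mathbb E_x[\Delta(x,\cdot)^\top L\Delta(x,\cdot)]\le1$. For every connected weighted graph and all $p,\pi_b,\pi_e,n$, the worst-case mean absolute error of MDR with the forest embedding is at most $42$ times the minimax mean absolute error for that $\pi_e$. See Appendix D for the proof.

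Absolute error is used here because rare, very large weights can dominate the squared error. Stability alone does not give such a common embedding.

**Proposition 4.5 (Cost of a Common Embedding).** Take one context, $N=n$ even, uniform $\pi_b$, $\hat q=1/2$, and the stable class $\mathcal Q=\{f:\max f-\min f\le n^{-1/4}\}$. For every embedding, there is a $\pi_e$ for which the worst-case mean absolute error of MDR is at least $n^{1/4}/16$ times the minimax one. See Appendix E for the proof.

The two conditions, stability and graph smoothness, also emerge exactly when one compares weights instead of risks. Fix one context and a $\mu$ of full support. The *mean weight* of an embedding is $a\mapsto\mathbb E[w(e)\mid a]$.

**Proposition 4.6 (Balancing Weights as Mean Weights).**

(a) An error class $\mathcal Q$ is stable if and only if, for all $\pi$ and $\theta>0$, the minimizer of
$$2\sup_{f\in\mathcal Q}|\pi(f)-\mu(uf)|+\theta\mu(u^2)$$
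is the mean weight of some embedding.

(b) Let $\|\cdot\|$ be a seminorm on $\mathbb R^{\mathcal A}$ that vanishes exactly on constants, and let $u_{\pi,n}$ minimize
$$\sup_{\|f\|\le1}|\pi(f)-\mu(uf)|^2+\mu(u^2)/n.$$
Then $\|f\|^2=f^\top Lf$ for a graph Laplacian $L$ if and only if, for each $n$, a single embedding has mean weight $u_{\pi,n}$ for all $\pi$.

See Appendix F for the proof. The proposition is a counterpart, for embeddings, of the classical link between contractions and Markov resolvents (Beurling and Deny, 1958; Bénilan and Crandall, 1991).

## 5 Examples

### 5.1 Classes Where Embeddings Are Optimal

A contraction enlarges no gap $|f(a)-f(b)|$. Hence a class is stable whenever it is defined by upper bounds on convex, coordinatewise nondecreasing functions of these gaps. This includes no direct effect, Lipschitz conditions for any pseudometric, bounds on $\sum c_{ab}|f(a)-f(b)|^\gamma$ with $\gamma\ge1$, and all intersections of these.

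For the situation that motivated MDR, the risk has a closed form. Let $e=\phi(a)$ be a given clustering and let $0\le\delta\le2$. Let $\mathcal Q$ require $|f(a)-f(b)|\le\delta$ within clusters. For an importance weight $v$, set to $\infty$ where its denominator vanishes, write $v_\tau=\min(v,\tau)$ and
$$C(v,\delta)=\inf_{\tau>0}\Big\{\delta(1-\mathbb Ev_\tau)+\sqrt{\mathbb Ev_\tau^2/n}\Big\},$$
with expectations under the behavior policy.

**Corollary 5.1 (Cost of a Direct Effect).** Up to absolute constants,
$$R^*\asymp C\big(w(x,e),1\big)+C\big(w(x,a),\delta\big),$$
and MDR with the sorted embedding attains this rate. See Appendix G for the proof.

For uniform logging, $m$ equal clusters and deterministic $\pi_e$, the rate is $\min\{1,\sqrt{m/n}\}+\min\{\delta,\sqrt{N/n}\}$.

### 5.2 Classes Where Every Embedding Fails

**Higher smoothness.** Let $\mathcal A=\{1,\dots,N\}$ with $N\ge3$, and bound second differences by $N^{-2}$ in absolute value. Take $f(a)=a/N$ and $\psi(t)=(t-2/N)_+$. Any $h$ in Definition 4.1 has $h(1)=h(2)=0$ and $h(3)\ge1/(\kappa N)$. Hence $\kappa\ge N$.

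**Additive features.** Let $\mathcal A=\{\pm1\}^d$ with $d\ge2$, and let $\mathcal Q=\{\beta_0+\sum_{j=1}^d\beta_ja_j:\sum_{j=1}^d|\beta_j|\le1\}$. No nonzero member vanishes outside $\{a_1=a_2=1\}$. Truncating $(a_1+a_2)/2$ at zero therefore shows that $\kappa=\infty$.

The loss already appears under uniform logging. Let $\pi_e$ always choose $(1,\dots,1)$. The pseudoinverse weight $1+\sum_ja_j$ (Swaminathan et al., 2017) makes (1) unbiased, with risk $O(\sqrt{d/n})$.

Now take any embedding, and let $s=n^{-1}\sum_i\mathbb EW_i^2$ and $f=d^{-1}\sum_ja_j$. Marginal weights are nonnegative with mean one, so the Cauchy–Schwarz and Hoeffding inequalities give
$$n^{-1}\sum_i\mathbb E[W_if(a_i)]\le\tfrac12+\sqrt{se^{-d/8}}.$$
If $s\le e^{d/8}/16$, the absolute bias at $\Delta=f/4$ is at least $1/16$. Bernoulli rewards with $\Delta=0$ give variance at least $3s/(16n)$. Therefore
$$\operatorname{Risk}(\hat V_{\rm MDR})\ge\tfrac1{16}\min\{1,e^{d/16}/\sqrt n\}.$$

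## 6 Conclusion and Future Work

We showed that marginalization loses only a constant factor, for all policies, precisely when knowledge of the regression error survives monotone contractions up to bounded distortion. In that case a randomized clustering attains the minimax rate. Structure such as additivity should instead be used through the regression model or through signed weights.

Several questions remain. Our results treat the error class as given and the regression model as independent of the evaluation sample, so learning both from the same log is a natural next step. We have not closed the gap between $\sqrt\kappa$ and $\kappa$, and the constants are not optimized. The sorted embedding is computable in polynomial time but is costly, and we have not tested it empirically.

## A Two Lemmas on Random Partitions

The first lemma is the identity of Pilavcı et al. (2021), stated to allow zero masses.

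**Lemma A.1.** Consider a finite weighted graph with vertex masses $m\ge0$, such that each connected component has positive mass. Let $H=\operatorname{diag}(m)+L$ and $\Pr(P)\propto\prod_{S\in P}m(S)Z(S)$. Let $S_a$ be the block of $a$. For every real vector $\nu$,
$$\mathbb E\frac{\nu(S_a)}{m(S_a)}=(H^{-1}\nu)(a)\quad\text{if }m(a)>0,\qquad\mathbb E\sum_{S\in P}\frac{\nu(S)^2}{m(S)}\le\nu^\top H^{-1}\nu.$$

*Proof.* The all-minors matrix-tree theorem (Chaiken, 1982), applied after adding a vertex joined to each $a$ with weight $m(a)$, states that
$$\det H=\sum_P\prod_{S\in P}m(S)Z(S),\qquad\operatorname{adj}H=\sum_P\sum_{S\in P}\mathbf 1_S\mathbf 1_S^\top Z(S)\prod_{S'\in P\setminus\{S\}}m(S')Z(S').$$
After division by $\det H>0$, the terms with $m(S)>0$ sum to $\mathbb E\sum_S\mathbf 1_S\mathbf 1_S^\top/m(S)$. The other terms are positive semidefinite, and they vanish in row $a$ when $m(a)>0$. ∎

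The second lemma is the main step. Let $\mathcal G_f=\{\psi\circ f:\psi\text{ a contraction}\}$ and
$$J_\theta(g)=2\pi(g)-\mu(g^2)/\theta.$$

**Lemma A.2.** Let $f\in\mathbb R^{\mathcal A}$ and $\theta>0$, and order the actions so that $f$ is nondecreasing. Then $J_\theta$ has a maximizer $g\ge0$ on $\mathcal G_f$ with $\mu(g)=\theta$. Moreover, there is a random admissible partition $P$ into intervals such that $\mathbb EW_P=g/\theta$ on the support of $\mu$, and
$$\mathbb ED_P(f)\le\pi(g)-\mu(g^2)/\theta,\qquad\theta\,\mathbb Es(P)\le\pi(g).$$

*Proof.* The set $\mathcal G_f$ is closed and convex, and its members have uniformly bounded oscillation. So $J_\theta$ tends to $-\infty$ at infinity on this set and has a maximizer $g$. Taking the positive part stays in $\mathcal G_f$ and does not decrease $J_\theta$, so we may take $g\ge0$.

Put $u=g/\theta$ and $D=\pi-\mu u$. First-order optimality gives
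$$D(g'-g)\le0\qquad\text{for all }g'\in\mathcal G_f.\tag{4}$$
Taking $g'=g\pm1$ gives $D(\mathcal A)=0$, that is, $\mu(g)=\theta$. Taking $g'=f$ gives $D(f)\le D(g)$.

Let $I_1,\dots,I_\ell$ be the level sets of $u$, with values $u_1<\dots<u_\ell$. They are intervals. Put $F_j=D(I_{j+1}\cup\dots\cup I_\ell)$, so that $F_0=F_\ell=0$. Lowering $g$ by a small constant on $I_{j+1}\cup\dots\cup I_\ell$ applies a contraction to $g$. Hence (4) gives $F_j\ge0$.

Form a path with vertices $I_j$, masses $\mu(I_j)$, and weight $F_j/(u_{j+1}-u_j)\ge0$ on the edge between $I_j$ and $I_{j+1}$. Its Laplacian satisfies $(Lu)_j=F_{j-1}-F_j=D(I_j)$. In the notation of Lemma A.1, this says
$$(Hu)_j=\pi(I_j).$$

Summing this equation shows that a component of the path with no $\mu$-mass has no $\pi$-mass. Apply Lemma A.1 with $\nu=\pi$ to the other components. The blocks are connected in the path, so they are intervals. Attach the massless components to adjacent blocks, which changes neither $D_P$ nor $s(P)$.

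The lemma yields $\mathbb EW_P=u$ on the support of $\mu$ and $\mathbb Es(P)\le\pi(u)$. Finally,
$$\mathbb ED_P(f)=D(f)\le D(g)=\pi(g)-\mu(g^2)/\theta.\qquad∎$$

## B Proof of the Optimality of the Sorted Embedding

**Lower bound.** We use the standard two-point argument. Compare Bernoulli rewards with means $\hat q$ and $\hat q+\Delta$, where $|\Delta|\le1/4$. Since $\hat q(1-\hat q)\ge3/16$, the Kullback–Leibler divergence of the second sample law from the first is at most $\frac{16}3n\mathbb E_x\mu(\Delta^2)$. By the inequalities of Le Cam and Pinsker, every estimator has, under one of the two laws,
$$\mathbb E|\hat V-V|\ge\frac{|\mathbb E_x\pi(\Delta)|}2\Big(1-\sqrt{\tfrac83n\mathbb E_x\mu(\Delta^2)}\Big).\tag{5}$$

For $h$ as in (3), let $z=n\mathbb E_x\mu(h^2)$ and $\Delta=h/(12\sqrt{1+z})$. Both laws satisfy Assumption 2.1, and the last factor in (5) is at least $1-54^{-1/2}\ge6/7$. Hence $R^*\ge\rho/28$.

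**Upper bound for one context.** Assume $\kappa=\kappa(\mathcal Q)<\infty$ and $\theta\le1$. Apply Lemma A.2 to $f_t$, obtaining $g_t$. Since $P_t$ is the best interval partition,
$$D_{P_t}(f_t)+\theta s(P_t)\le J_\theta(g_t).$$
We have $0\le g_t\le\theta+2\le3$. Definition 4.1 gives $h_t\in\mathcal Q$ with $g_t/\kappa\le h_t\le g_t$, and so
$$J_\theta(g_t)\le2\kappa\pi(h_t)-\mu(h_t^2)/\theta.$$

Each $D_{P_t}$ is a difference of probability vectors and has Euclidean norm at most $2$. As in Zinkevich (2003), nonexpansiveness of the projection gives, for $f\in\mathcal Q_1$,
$$\|f_{t+1}-f\|_2^2\le\|f_t-f\|_2^2-2\eta D_{P_t}(f-f_t)+4\eta^2.$$
Summing yields $T^{-1}\sum_tD_{P_t}(f-f_t)\le N/(2\eta T)+2\eta=n^{-1/2}$. Therefore
$$B_\theta(x)+\theta U_\theta(x)\le\max_{h\in\mathcal Q\cap[0,3]^{\mathcal A}}\{2\kappa\pi(h)-\mu(h^2)/\theta\}+n^{-1/2}.\tag{6}$$

**Averaging over contexts.** Put $R=\kappa\rho$. Taking $h=3$ in (3) shows that $n^{-1/2}\le1.1R$.

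Suppose first that $R\le1$. Let $\theta$ be the largest integer power of two not exceeding $1/(nR)$. Since $1/n\le1/(nR)<2$, this $\theta$ is in the grid. For measurable $h$ as in (3),
$$\mathbb E_x\{2\kappa\pi(h)-\mu(h^2)/\theta\}\le2R\sqrt{1+z}-Rz\le2R.$$
Near-maximizers in (6) can be chosen measurably from a countable dense set. Writing $b=\mathbb E_xB_\theta$, we obtain $b+\theta\mathbb E_xU_\theta\le3.1R$.

By symmetry of $\mathcal Q_1$, we have $B_\theta\in[0,2]$, so its variance is at most $1$. Also $1/(n\theta)\le2R$. Hence
$$\mathbb E\operatorname{crit}(\theta)\le b^2+\frac1n+2R(3.1R-b)\le11R^2,$$
where the last step checks the endpoints $b=0$ and $b=3.1R$ of a convex function.

If $R>1$, then $\operatorname{crit}(\infty)\le5\le11R^2$. In both cases, the selected $\hat\theta$ satisfies $\mathbb E\operatorname{crit}(\hat\theta)\le11R^2$.

Let $V_n=n^{-1}\sum_i\sum_a\pi_e(a|x_i)q(x_i,a)$. Given the contexts, the terms of (1) are independent. The absolute conditional bias relative to $V_n$ is at most $n^{-1}\sum_iB_{\hat\theta}(x_i)$. The conditional variance is at most $n^{-2}\sum_iU_{\hat\theta}(x_i)$, because $|r-\hat q|\le1$. Thus $\mathbb E(\hat V-V_n)^2\le11R^2$.

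Since $\mathbb E(V_n-V)^2\le1/(4n)$, the risk is at most $(\sqrt{11}+0.55)R\le4R$. ∎

## C Proof of the Characterization

In this appendix and Appendix F, $\langle u,v\rangle=\mu(uv)$ and $\|u\|_\mu^2=\mu(u^2)$.

**The instance.** Since $k<\kappa(\mathcal Q)$, there are $f\in\mathcal Q$ and a nonnegative $g\in\mathcal G_f$ such that no $h\in\mathcal Q$ satisfies $g/k\le h\le g$. If $h$ worked for $g-\min g$, then $h+\min g$ would work for $g$. So we may assume $\min g=0$, and hence $g\le2$. After adding a constant to $f$, we may also assume $|f|\le1$.

If $h(g-h)\ge g^2/k$ held at every action, then $g/k\le h\le g$ would follow. Therefore
$$\max_{h\in\mathcal Q_1}\ \min_\mu\ \mu\big(gh-h^2-g^2/k\big)<0,$$
where $\mu$ ranges over probability vectors. The function is concave in $h$ and linear in $\mu$. By the minimax theorem, some $\mu$ satisfies
$$\langle g,h\rangle<\|h\|_\mu^2+G/k\quad\text{for all }h\in\mathcal Q_1,\qquad G=\mu(g^2).\tag{7}$$
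By compactness, a small perturbation gives $\mu$ full support and preserves (7). Note that $0<G\le4$.

Put $m=\mu(g)\in(0,2]$ and $w=g/m$. Choose
$$\pi_b=\mu,\qquad\pi_e=\mu w,\qquad n=\lceil1/G\rceil\in[1/G,5/G].$$

**Every embedding has large risk.** Since $g$ is a contraction of $f$,
$$(w(a)-w(b))(f(a)-f(b))\ge m\,(w(a)-w(b))^2.$$
The pairwise formula (2) then gives, for every embedding,
$$\operatorname{Cov}(w,f\mid e)\ge m\operatorname{Var}(w\mid e).\tag{8}$$

Let $s=n^{-1}\sum_i\mathbb EW_i^2$, which does not depend on the reward distribution. Apply (8) conditionally on the contexts and use the law of total variance. At $\Delta=f/4$,
$$V-\mathbb E\hat V_{\rm MDR}\ge\frac m4\Big(\frac G{m^2}-s\Big).$$
If $s\le G/(2m^2)$, this is at least $G/(8m)$. Otherwise, Bernoulli rewards with $\Delta=0$ give variance at least
$$\frac{3s}{16n}\ge\frac{3G^2}{160m^2}\ge\frac{G^2}{64m^2}.$$
In both cases, $\operatorname{Risk}(\hat V_{\rm MDR})\ge G/(8m)$.

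**Signed weights have small risk.** For $h\in\mathcal Q_1$, apply (7) to $th$ with $t=\min\{1,\sqrt{G/k}/\|h\|_\mu\}$. This gives
$$\langle w,h\rangle\le\alpha+\beta\|h\|_\mu,\qquad\alpha=\frac{2G}{km},\quad\beta=\frac2m\sqrt{\frac Gk}.$$
A second use of the minimax theorem yields
$$\min_{\|u\|_\mu\le\beta}\ \max_{h\in\mathcal Q_1}\langle w-u,h\rangle=\max_{h\in\mathcal Q_1}\{\langle w,h\rangle-\beta\|h\|_\mu\}\le\alpha.$$

Use a minimizing $u$ as the weight in (1). By symmetry of $\mathcal Q_1$, the absolute bias is at most $\alpha$. The variance is at most $(1/2+\beta)^2/n$. The constant $h=m/2$ in (7) shows that $\beta\ge1$. Hence
$$(R^*)^2\le\alpha^2+\frac{9\beta^2}{4n}\le\frac{16G^2}{km^2}.$$

The ratio of the two risks is at least $\sqrt k/32$. The two-sided statement follows by letting $k\uparrow\kappa(\mathcal Q)$ and using Theorem 4.2. Its lower bound is trivial when $\kappa(\mathcal Q)=1$. ∎

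## D Proof of the Optimality of the Forest Embedding

Let $H=n\operatorname{diag}(\mu)+L$, which depends on $x$ and is positive definite. Define
$$\omega=\sup\{\mathbb E_x\pi(h):\ |h|\le1,\ \mathbb E_x[h^\top Hh]\le1\}.$$
Constant $h$ shows that $\omega\ge n^{-1/2}$. For feasible $h$, the error $\Delta=h/4$ belongs to the model. By (5), the minimax mean absolute error is at least $(\omega/8)(1-6^{-1/2})\ge\omega/14$. It remains to bound the error of MDR by $3\omega$.

**Splitting the evaluation policy.** For each $x$, let $h$ maximize $\pi(h)-\frac\omega2h^\top Hh$ over $[-1,1]^{\mathcal A}$. The maximizer is unique and measurable in $x$. Put $\nu_2=\omega Hh$ and $\nu_1=\pi-\nu_2$. Optimality over the cube gives $\nu_1(h)=\|\nu_1\|_1$.

Let $z^2=\mathbb E_x[h^\top Hh]$ with $z\ge0$. This is finite, since $\omega h^\top Hh\le\pi(h)\le1$. As $h/\max(1,z)$ is feasible for $\omega$,
$$\mathbb E_x\|\nu_1\|_1+\omega z^2=\mathbb E_x\pi(h)\le\omega\max(1,z).$$
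Hence $z\le1$ and $\mathbb E_x\|\nu_1\|_1\le\omega(1-z^2)$.

**Bounding the error.** Split the marginal weight as $W=W^{(1)}+W^{(2)}$, where $W^{(j)}=\nu_j(S_a)/\mu(S_a)$. Then $\hat V-V=E_0+E_1+E_2$, where $E_0$ is the centered average of the first term of (1) and
$$E_j=\frac1n\sum_iW_i^{(j)}\big(r_i-\hat q(x_i,a_i)\big)-\mathbb E_x\nu_j(\Delta),\qquad j=1,2.$$

First, $\mathbb E|E_0|\le1/(2\sqrt n)\le\omega/2$.

Second, $\mathbb E|W^{(1)}|=\mathbb E\sum_S|\nu_1(S)|\le\mathbb E_x\|\nu_1\|_1$. Therefore $\mathbb E|E_1|\le2\omega(1-z^2)$.

Third, Lemma A.1 with $m=n\mu$ gives $\mathbb E[W^{(2)}\mid x,a]=n\omega h(a)$ for $\mu(a)>0$, and $\mathbb E(W^{(2)})^2\le n\omega^2z^2$. So $E_2$ has standard deviation at most $\omega z$. By the Cauchy–Schwarz inequality,
$$|\mathbb EE_2|=\omega\,|\mathbb E_x[h^\top L\Delta]|\le\omega\big(\mathbb E_x[h^\top Lh]\,\mathbb E_x[\Delta^\top L\Delta]\big)^{1/2}\le\omega z.$$

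Altogether, $\mathbb E|\hat V-V|\le\omega/2+2\omega(1-z^2+z)\le3\omega$. ∎

## E Proof of the Cost of a Common Embedding

Let $\delta=n^{-1/4}$ and $K(a,b)=\sum_ep(e|a)\pi_b(b|e)$. The matrix $K$ is stochastic, and the mean weight is $Kw$. Put $\xi=1-\operatorname{tr}(K)/N$.

**Case $\xi\ge1/2$.** Let $\pi_e$ be uniform on a set $S$ of size $N/2$, and let $\Delta=(\delta/4)\mathbf 1_S$. Then
$$V-\mathbb E\hat V_{\rm MDR}=\frac\delta{2N}\sum_{a\in S,\,b\notin S}K(a,b).$$
For a uniformly random $S$, each pair $a\ne b$ has $a\in S$ and $b\notin S$ with probability at least $1/4$. So some $S$ gives absolute bias at least $\delta\xi/8\ge\delta/16$. For this policy, DR has mean absolute error at most $n^{-1/2}$. The ratio is at least $n^{1/4}/16$.

**Case $\xi<1/2$.** Some action $a$ has $K(a,a)>1/2$. Let $\pi_e$ always choose it. Then $0\le W\le n$ and $\mathbb EW^2=nK(a,a)$.

With Bernoulli$(1/2)$ rewards, the error $Y$ of MDR is a sum of independent centered terms bounded by $1/2$, with total variance $v\ge1/8$. Thus $\mathbb EY^4\le v/4+3v^2\le5v^2$. Hölder's inequality gives
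$$\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge1/7.$$
The sample mean of the rewards has mean absolute error at most $\delta+1/(2\sqrt n)\le3\delta/2$ throughout the model. The ratio again exceeds $n^{1/4}/16$. ∎

## F Proof of the Representation of Balancing Weights

Write $w=\pi/\mu$. For any embedding, the matrix $K(a,b)=\sum_ep(e|a)\pi_b(b|e)$ is stochastic and self-adjoint for $\langle\cdot,\cdot\rangle$, and the mean weight is $Kw$. Both objectives are strictly convex on their domains, so their minimizers are unique.

**Part (a).** Let $O(u)$ denote the objective.

Suppose that $\mathcal Q$ is stable. Let $\mathcal U$ be the convex hull of the vectors $W_P$. Each member of $\mathcal U$ is the mean weight of a random partition. For $f\in\mathcal Q_1$, Lemma A.2 gives $g\in\mathcal Q$ and $u=g/\theta\in\mathcal U$ with
$$2\langle w-u,f\rangle+\theta\|u\|_\mu^2\le J_\theta(g).$$
Members of $\mathcal U$ have mean one, so on $\mathcal U$ the supremum in $O$ may be taken over $\mathcal Q_1$. The minimax theorem gives $\min_{\mathcal U}O\le\sup_{\mathcal Q}J_\theta$. On the other hand, all $u$ and all $g\in\mathcal Q$ satisfy
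$$O(u)\ge2\langle w-u,g\rangle+\theta\|u\|_\mu^2\ge J_\theta(g).$$
So the unconstrained minimizer lies in $\mathcal U$.

Suppose now that $\mathcal Q$ is not stable. Take $f\in\mathcal Q$ and a nonnegative $g\in\mathcal G_f\setminus\mathcal Q$. Set $\theta=\mu(g)>0$ and $w=g/\theta$. By (8), every embedding has
$$O(Kw)\ge2\theta\langle w,w-Kw\rangle+\theta\|Kw\|_\mu^2=\theta\|w\|_\mu^2+\theta\|w-Kw\|_\mu^2\ge\|g\|_\mu^2/\theta.$$
Let $h$ be the projection of $g$ onto $\mathcal Q$ in $\|\cdot\|_\mu$. It maximizes $\langle g-h,\cdot\rangle$ over $\mathcal Q$, so
$$O(h/\theta)=\big(\|g\|_\mu^2-\|g-h\|_\mu^2\big)/\theta<\|g\|_\mu^2/\theta.$$
Hence no mean weight is the minimizer.

**Part (b).** Put $F=\|\cdot\|^2/2$. Half the objective is $F^*(w-u)+\|u\|_\mu^2/(2n)$, where $F^*$ is the convex conjugate for $\langle\cdot,\cdot\rangle$. For every real vector $w$, the minimizer is characterized by
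$$n(w-u)\in\partial F(u).\tag{9}$$

If $\|f\|^2=f^\top Lf$, the graph is connected and (9) gives $u=n(n\operatorname{diag}(\mu)+L)^{-1}\pi$. By Lemma A.1, this is the mean weight of the forest embedding.

Conversely, suppose that $u=K_nw$ solves (9) for every probability density $w$. Both the solution map and $K_n$ commute with scaling and with adding constants. So they agree on all real $w$.

The function $F$ is finite and convex, so $\partial F(u)$ is never empty. By (9), $K_1$ is onto and hence invertible. It follows that $\partial F$ is the self-adjoint linear map $\Lambda=K_1^{-1}-I$. Thus $\|f\|^2=\langle f,\Lambda f\rangle$ and $\Lambda\mathbf 1=0$.

Finally, $K_n=(I+\Lambda/n)^{-1}=I-\Lambda/n+O(n^{-2})$ has nonnegative entries for all $n$. Therefore $c_{ab}=-\mu(a)\Lambda_{ab}\ge0$ for $a\ne b$. These are the edge weights of the required Laplacian. ∎

## G Proof of the Cost of a Direct Effect

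Let $\rho_{\mathcal A}(\delta)$ be the supremum in (3) taken over all $0\le h\le\delta$. We claim that
$$C(w,\delta)/\sqrt2\le\rho_{\mathcal A}(\delta)\le C(w,\delta).\tag{10}$$
The vector $\pi-\mu w_\tau$ is nonnegative. With $z=n\mathbb E_x\mu(h^2)$, the Cauchy–Schwarz inequality gives
$$\mathbb E_x\pi(h)\le\delta(1-\mathbb Ew_\tau)+\sqrt{z\,\mathbb Ew_\tau^2/n},$$
which proves the upper bound.

Equality holds for $h=\delta w_\tau/\tau$. For this choice, $z$ is continuous in $\tau$ and tends to zero as $\tau\to\infty$. If $z=1$ for some $\tau$, the lower bound follows. Otherwise $z<1$ for all $\tau$, and letting $\tau\to0$ gives $\rho_{\mathcal A}(\delta)\ge\delta/\sqrt2\ge C(w,\delta)/\sqrt2$.

The same argument proves (10) with the weight $w(x,e)$ for the supremum $\rho_{\mathcal E}(\delta)$ over functions of $(x,e)$.

Any $h$ in (3) is the sum of its clusterwise minimum and a function with values in $[0,\delta]$. Both summands lie between $0$ and $h$. Conversely, cluster-constant functions with values in $[0,1]$ and arbitrary functions with values in $[0,\delta]$ belong to $\mathcal Q$. Hence
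$$\max\{\rho_{\mathcal E}(1),\rho_{\mathcal A}(\delta)\}\le\rho\le\rho_{\mathcal E}(3)+\rho_{\mathcal A}(\delta).$$
Since $C(v,3)\le3C(v,1)$ and $\mathcal Q$ is stable, (10) and Theorem 4.2 complete the proof. ∎
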